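\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\bE}{\mathbb E}
\newcommand{\bP}{\mathbb P}
\newcommand{\bR}{\mathbb R}
\newcommand{\bV}{\mathbb V}
\newcommand{\oV}{\overline{\mathbb V}}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\Hel}{\mathsf H}
\newcommand{\TV}{\mathsf{TV}}
\newcommand{\mask}{\mathtt M}
\newcommand{\ind}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Gram}{Gram}
\DeclareMathOperator{\scope}{sc}
\DeclareMathOperator{\supp}{supp}

\title{Span Masking Makes Latent Tree Models and Context-Free Grammars Learnable in Quasi-Polynomial Time}
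\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Masked diffusion models (MDMs) learn mixtures of hidden Markov trees from polynomially many samples, provided an empirical risk minimizer is available. Efficient training cannot be expected to deliver this guarantee, because a four-state hidden Markov model already encodes noisy parity. We show that the obstruction disappears if the forward process masks spans of all scales and generation stops with an $\eps$ fraction of the tokens still masked. For every fixed $\eps>0$, our algorithm learns the joint law of the remaining tokens, in total variation, from i.i.d.\ sequences in quasi-polynomial time. It applies to every hidden Markov model, every probabilistic context-free grammar, and every mixture of hidden Markov trees with unknown projective topologies. It needs no rank, separation, mixing or unambiguity assumption, and it makes no conditional queries. For arbitrary data, its squared Hellinger error is at most twice that of the best such model, plus a prescribed tolerance. Statistical query lower bounds show that quasi-polynomial time, the use of spans, and a restriction on the unknown topology are each necessary.
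\end{abstract}

\tableofcontents

\section{Introduction}

A masked diffusion model (MDM) is trained on sequences in which some tokens have been hidden, and it generates by filling in hidden tokens \citep{austin,sahoo}. One would like to explain the success of such models by the latent structure of the data. \citet{wucai} gave a statistical explanation. If the data are close to a mixture of hidden Markov trees, then a transformer that minimizes the empirical masking loss needs only polynomially many samples. They left open how to account for optimization, and how to treat richer latent structure such as graphs with cycles.

The optimization question runs into an old barrier. A hidden Markov model (HMM) with four states can generate noisy parities \citep{kmrrss,mosselroch}. The best known algorithm for that problem takes time $2^{O(L/\log L)}$ on sequences of length $L$ \citep{bkw}. Efficient learners for HMMs therefore assume non-degenerate parameters, ask for conditional queries, or settle for a small error per token. For probabilistic context-free grammars (PCFGs), whose hidden tree changes from one sample to the next, still less is known.

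Diffusion suggests a different relaxation. Guarantees for continuous diffusion models often concern the data with a little noise added, which corresponds to stopping the reverse process early. The discrete analogue is to leave a few tokens masked and to ask for the \emph{entire joint law} of the others. We therefore ask:
\begin{center}
\emph{Can every sequence model with latent tree structure be learned efficiently from samples,\\ if a small fraction of the tokens may stay masked?}
\end{center}

\subsection{Main contributions}

The answer depends on how tokens are masked. With independent token masks the problem stays hard, since a model can protect a parity by repeating each bit. We show that masking contiguous spans at all scales defeats every such protection.

Let $V$ be the vocabulary size and $K$ the size of the latent model. Suppose each token is masked with probability at most $\eps$. We learn the law of the masked sequence to total variation error $\eta$ with time and sample complexity
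\[
 \exp\Big(\mathsf{poly}\big(\log(LVK/\eta),\,1/\eps\big)\Big).
\]
The model may be any HMM, any PCFG, or any mixture of hidden Markov trees with unknown projective topologies. It may also be a latent graphical model with cycles and a known tree decomposition of polylogarithmic width. The guarantee is agnostic (Theorem~\ref{thm:main}) and includes the cost of training. Every optimization problem in the algorithm only has to be solved to approximate first-order stationarity.

When the model is well specified, the algorithm also returns a mask predictor that is accurate under every one-token-at-a-time unmasking rule, including confidence-based rules (Theorem~\ref{thm:predictor}). Theorem~\ref{thm:lower} shows that the main features of the result cannot be removed for statistical query algorithms.

To our knowledge, no subexponential-time guarantee on the joint law was previously known for unrestricted PCFGs learned from i.i.d.\ strings. Our result complements that of \citet{wucai} and does not contain it. We use more samples, a different forward process, and a network trained layer by layer in place of a transformer.

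\subsection{Related work}

\paragraph{Training guarantees for diffusion models.}
\citet{wucai} and \citet{sheriff} connect the training error of an MDM to its sampling error. \citet{kim} exhibit masked prediction problems that are computationally hard. For Gaussian mixtures, \citet{gkl} obtain a quasi-polynomial diffusion-based learner through noise sensitivity bounds.

\paragraph{Learning latent sequence models.}
HMMs and latent trees with nonsingular parameters can be learned in polynomial time \citep{mosselroch,hkz}. All HMMs can be learned from conditional queries \citep{kkmz,liumoitra}. From samples alone, \citet{sklv} achieve small average prediction error, which permits a total error linear in $L$. For grammars, \citet{hkl} show that parameters are in general not identifiable and learn restricted families. Recent analyses concern hierarchical grammars with random rules \citep{ren,parley}.

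\paragraph{Sources of the techniques.}
That noise suppresses high-degree functions is a standard tool in learning and pseudorandomness \citep{odonnell,forbeskelley}. We apply it to the hidden choices of a grammar, after balancing derivations as in \citet{ruzzo} and \citet{vsbr}. Alternately merging and shrinking subspaces follows the viable-set method for quantum ground states \citep{alvv}. Our pruning step combines spectral learning from augmented views \citep{haochen} with outlier down-weighting \citep{dkklms}. Positive semidefinite parametrizations of densities appear in \citet{mbr} and \citet{chenkalavasis}; we fit the square root of such a form. Span masking itself is an established training heuristic \citep{spanbert}. The lower bounds use the parity argument of \citet{kearns}.

\subsection{Notation}

The vocabulary is $\bV$, with $|\bV|=V$, and $\oV=\bV\cup\{\mask\}$. We take $L=2^h\ge2$; other lengths can be padded. For a measure $p$ on $\bV^L$, its marginal on $S\subseteq[L]$ is $p_S$, and $p(x_S)$ means $p_S(x_S)$. The squared Hellinger distance is $\Hel^2(p,q)=1-\sum_x\sqrt{p(x)q(x)}$. It satisfies $\TV^2\le2\Hel^2\le D_{\mathrm{KL}}$. The Euclidean norm is $|\cdot|$, and matrices carry the trace inner product.

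Let $\nu$ be a measure on a finite set. For a signed measure $\mu$ supported on $\supp\nu$ and a vector-valued function $\phi$, put
\[
 \|\mu\|_\nu^2=\sum_y\frac{\mu(y)^2}{\nu(y)},\qquad
 \Gram_\nu(\phi)=\sum_y\frac{\phi(y)\phi(y)^\top}{\nu(y)}.
\]
Thus $\|\langle c,\phi\rangle\|_\nu^2=c^\top\Gram_\nu(\phi)c$. By Cauchy--Schwarz, $\|\mu\|_1\le(\sum_y\nu(y))^{1/2}\|\mu\|_\nu$, and taking the same marginal of $\mu$ and $\nu$ does not increase $\|\mu\|_\nu$.

\section{Preliminaries}

\subsection{The span-masking forward process}

A \emph{block} is a dyadic interval $\{a2^j+1,\dots,(a+1)2^j\}\subseteq[L]$ with $0\le j\le h$. Two blocks are nested or disjoint, and each position lies in $h+1$ blocks. The forward process gives each block an independent exponential clock and masks the block when its clock rings. We stop it when each clock has rung with probability
\[
 \delta=\frac{\eps}{h+1},\qquad 0<\eps\le\tfrac12,
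\]
and call those blocks \emph{selected}. Their union $M$ is independent of the data, and $\bP[i\in M]\le\eps$ for every $i$. We write $\cE p$ for the law on $\oV^L$ of a sample from $p$ masked on $M$. Our target is $\cE p^\star$, where $p^\star$ is the data distribution.

For $S\subseteq[L]$, the channel $\cE_S$ from $\bV^S$ to $\oV^S$ is defined in the same way, using only the blocks contained in $S$. It acts linearly on signed measures. For a function $g$ on $\oV^S$, we write $\bar g(x)$ for the mean of $g$ over the output of $\cE_S$ on input $x$.

\subsection{Model of computation}

The learner receives unmasked i.i.d.\ samples from $p^\star$ and draws its own masks. We count operations on real numbers, including square roots and biased coin flips, and charge polynomial time for a symmetric eigendecomposition.

A point $W$ of a convex set $\mathcal W$ is \emph{$\zeta$-stationary} for a function $F$ if
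\[
 \langle\nabla F(W),W'-W\rangle\le\zeta\qquad\text{for all }W'\in\mathcal W.
\]

\section{Problem setup: grammars with latent tree structure}

\begin{definition}[Positional grammars]
A \emph{positional grammar} of size $K$ and fan-out $k$ has at most $K$ symbols. Each symbol $A$ has a nonempty \emph{scope} $\scope(A)\subseteq[L]$, which is a union of at most $k$ intervals. The start symbol has scope $[L]$. A symbol with scope $\{i\}$ carries a distribution for the token $X_i$. Every other symbol carries a distribution over pairs of symbols whose scopes partition its own. Expanding symbols independently from the start symbol produces a \emph{derivation} and a sequence $X\in\bV^L$. The class of resulting laws is $\cG_{K,k}$.
\end{definition}

These are the sum-product networks \citep{poon} whose scopes have boundedly many gaps. The learner knows $K$ and $k$, but not the symbols, scopes or probabilities. The class contains the following models; see Appendix~\ref{app:examples}.
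\begin{itemize}
\item A PCFG in Chomsky normal form with $J$ nonterminals, conditioned on length $L$, has $K\le JL^2$ and $k=1$.
\item A mixture of $R$ hidden Markov trees with $J$ states has $K\le2RJL$. If each tree is \emph{projective}, meaning that every subtree occupies an interval, then $k=1$. This covers time-inhomogeneous HMMs. If every subtree occupies at most $g$ intervals and every vertex has at most $\Delta$ children, then $k\le g\Delta+1$. The trees may be unknown and may differ between components.
\item A latent graphical model with $J$-valued variables and a known tree decomposition of width $w$ has $K\le2LJ^{w+1}$ and $k=1$, once the positions are ordered along the decomposition.
\end{itemize}

\section{Main results: computational guarantees for masked learning}

Throughout, $k\ge1$ is fixed, $V,K\ge2$, and $\eps,\eta\in(0,1/2]$. Put
\[
 \ell=\log(LVK/\eta),\qquad \mathsf T=\exp\big(C_k\,\ell^{4k+6}\eps^{-4k}\big),
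\]
where $C_k$ depends only on $k$. We have not optimized the exponents.

\subsection{Learning the early-stopped law}

\begin{theorem}[Agnostic learning after span masking]\label{thm:main}
There is an algorithm with the following guarantee for every distribution $p^\star$ on $\bV^L$. Given $(L,V,K,k,\eps,\eta)$ and i.i.d.\ samples from $p^\star$, with probability at least $1-\eta$ it halts within time $\mathsf T$ and returns a sampler. The sampler runs in expected time at most $\mathsf T$, and its law $\widehat p$ satisfies
\[
 \Hel^2(\cE p^\star,\widehat p)\le2\inf_{q\in\cG_{K,k}}\Hel^2(p^\star,q)+\eta .
\]
If the infimum is restricted to $J$-state HMMs and $K=2JL$, then $\mathsf T$ can be replaced by $\exp(C\ell^6/\eps)$.
\end{theorem}

The proof is in Section~\ref{sec:analysis}. Three points deserve comment.
\begin{itemize}
\item \textbf{The error concerns the whole sequence.} If $p^\star\in\cG_{K,k}$, no test of the visible tokens has advantage above $\sqrt{2\eta}$. The time remains quasi-polynomial when $K$ and $1/\eta$ are quasi-polynomial in $L$ and $1/\eps$ is polylogarithmic.
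\item \textbf{Misspecification does not grow with the length.} The first term is at most $\inf_qD_{\mathrm{KL}}(p^\star\|q)$, with no factor depending on $L$.
\item \textbf{No parameters are recovered.} The algorithm learns features of sets of positions. Identifiability of the grammar plays no role.
\end{itemize}

\subsection{End-to-end sampling guarantees}

An early-stopped MDM sampler first draws $M$ and then unmasks the positions outside $M$ one at a time. An \emph{unmasking rule} chooses the next position. It may depend on $M$, on the tokens generated so far, on the predictor, and on independent randomness.

\begin{theorem}[A mask predictor for every unmasking rule]\label{thm:predictor}
Let $p^\star\in\cG_{K,k}$. With probability at least $1-\eta$, one can learn in time $\mathsf T$ a mask predictor that takes $M$ and the revealed tokens as input and is evaluated in time $\mathsf T$. Simultaneously for all unmasking rules, the sampler using this predictor is within total variation distance $\eta$ of $\cE p^\star$.
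\end{theorem}

The proof is in Appendix~\ref{app:predictor}. The event $|M|\le2\eps L$ has probability at least $1/2$. Conditioning on it at most doubles the error and guarantees that a $1-2\eps$ fraction of every output is generated.

\subsection{Lower bounds}

A statistical query (SQ) algorithm accesses $p^\star$ only through means of $[-1,1]$-valued functions, each returned with error at most a tolerance $t$ \citep{kearns}. Our algorithm has this form.

\begin{theorem}[Limits of masked learning]\label{thm:lower}
Let $V=2$. Suppose an SQ algorithm makes $n$ queries of tolerance $t$ and, for every target in the stated class, learns the masked law to total variation error $\eta$ with probability at least $1/2$.
\begin{enumerate}
\item[(i)] For span masking and four-state HMMs, let $d=\lfloor\log(1/(9\eta))/(2\eps)\rfloor$. If $1\le d\le\sqrt L$, then $n/t^2\ge L^{d/2}/2-1$.
\item[(ii)] For independent token masks of rate at most $1/2$, four-state HMMs, and $\eta=1/25$, we have $n/t^2\ge2^{\Omega(L/\log L)}$.
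\item[(iii)] For any fixed mask distribution with $\bE|M|\le L/4$, four-state hidden Markov trees of arbitrary unknown topology, and $\eta=1/25$, we have $n/t^2\ge2^{\Omega(L/\log L)}$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. Part (i) rules out polynomial complexity at $\eta=1/L$. It also shows that the factor $1/\eps$ in the exponent for HMMs is needed. Part (ii) explains the use of spans. Part (iii) shows that no fixed forward process handles all unknown topologies.

\section{Analysis}\label{sec:analysis}

Write $p=p^\star$. We learn the masked law on larger and larger sets of positions. The difficulty is to decide what to remember about a set before seeing how it interacts with the rest of the sequence. In the parity example, the relevant feature cannot be detected from inside the set.

We remember \emph{every} feature that survives masking. Proposition~\ref{prop:spectrum} shows that there are only quasi-polynomially many, and they can be found by principal component analysis. Proposition~\ref{prop:good} shows that products of such features of two parts suffice for their union.

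\subsection{Splitting sets of positions}

Let $|S|\ge2$. A \emph{cut} of $S$ is a set $I=S\cap F$, where $F$ is a union of at most $k$ intervals and $|S|/3\le|I|\le2|S|/3$. There are between $1$ and $L^{2k}$ cuts.

A block contained in $S$ is \emph{crossing} if it meets both $I$ and $S\setminus I$. Let $Q$ be the union of the selected crossing blocks. Call $\{i,i+1\}$ a \emph{boundary} of a set if exactly one of its two elements belongs to the set. Each crossing block contains one of the at most $2k$ boundaries of $F$. The blocks containing a given boundary form a chain of at most $h$ members. Hence $Q$ is a union of at most $2k$ blocks and takes at most $(h+1)^{2k}$ values.

A \emph{split} is a pair $\sigma=(I,Q)$ that can arise in this way. Let $\omega_\sigma$ be the probability of $Q$ for the given $I$. The \emph{children} of the split are
\[
 S'=I\setminus Q,\qquad S''=S\setminus(I\cup Q).
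\]
Each $S$ has at most $m:=L^{4k}$ splits. Let $\iota_\sigma$ send a measure on $\oV^{S'\cup S''}$ to a measure on $\oV^S$ by writing masks on $Q$. For every cut $I$ and signed measure $\mu$ on $\bV^S$,
\begin{equation}\label{eq:split}
 \cE_S\mu=\sum_{\sigma=(I,Q)}\omega_\sigma\,\iota_\sigma(\cE_{S'}\otimes\cE_{S''})\mu_{S'\cup S''}.
\end{equation}
Indeed, a non-crossing block cannot contain a crossing one, so it lies inside $Q$ or avoids $Q$. Those that avoid $Q$ are exactly the blocks contained in $S'$ or in $S''$.

Let $\cS$ be the smallest family that contains $[L]$ and is closed under taking children. Sets of size at most one have \emph{level} $0$. The level of any other set is one more than the largest level of its children. Sizes shrink by a factor $2/3$ at each step, so levels are at most $2h$ and
\[
 |\cS|\le N:=(2m)^{2h+1}.
\]
Each step creates at most $6k$ boundaries, so every $S\in\cS$ has at most $12kh$ of them.

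\subsection{Two structural properties}

\begin{proposition}[Few features survive masking]\label{prop:spectrum}
Let $q\in\cG_{K,k}$, $S\in\cS$ and $\tau\in(0,1)$. The functions on $\oV^S$ have a subspace of codimension at most
\[
 D(\tau):=(2K^5V)^{\lceil36kh\,\delta^{-4k}\log(L^{12k}/\tau)\rceil}
\]
on which $\bE_{q_S}[\bar g^2]\le\tau\,\bE_{\cE_Sq_S}[g^2]$. For a $J$-state HMM, one can instead take $\log D(\tau)=O(\delta^{-1}\log(L/\tau)\log(LVJ))$.
\end{proposition}

The proof is in Appendix~\ref{app:spectrum}. We now fix the parameters, each in terms of earlier ones:
\begin{gather*}
 \gamma=\frac\eta{12},\qquad \Lambda=\frac{6KmN}{\gamma^2},\qquad \lambda=\gamma^2\Lambda^{-20h-10},\qquad
 \theta=\frac{\gamma\lambda}{8N},\qquad D=D(\theta^2/\Lambda^2),\\
 \beta=\frac{\gamma}{ND},\qquad d_*=\frac2{\beta\lambda},\qquad \kappa=\frac{2\sqrt{d_*}}\gamma,\qquad \kappa_0=m\kappa^2+V+1.
\end{gather*}
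A numerical tolerance $\xi\le9^{-h}\gamma/8$ is fixed in Appendix~\ref{app:time}.

\begin{proposition}[Regular sequences]\label{prop:good}
For every $q\in\cG_{K,k}$ there is a set $G^0\subseteq\supp p$ with $p(G^0)\ge1-2\Hel^2(p,q)-4\gamma$ such that the following hold for every $S\in\cS$.
\begin{enumerate}
\item[(i)] If $|S|\ge2$ and $x\in G^0$, there is a cut $I$ such that every split $(I,Q)$ satisfies
\[
 p(x_{S'\cup S''})\le\Lambda^5p(x_{S'})\,p(x_{S''}).
\]
\item[(ii)] The functions on $\oV^S$ have a subspace of codimension at most $D$ on which
\[
 \bE_p\big[\ind_{G^0}(X)\,\bar g(X_S)^2\big]\le4\theta\,\bE_{\cE_Sp_S}[g^2].
\]
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:good}. The algorithm does not know $G^0$ or the cuts in (i).

\subsection{The training algorithm}

For each $S\in\cS$, in order of increasing level, we construct a positive function $\nu_S$ on $\oV^S$, a feature map $\phi_S:\oV^S\to\bR^{d_S}$, and a sampler whose law $\widetilde\nu_S$ is nearly $\nu_S$. Write $P=\cE_Sp_S$.

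\paragraph{Step 1: merge.}
If $|S|\le1$, let $\nu_0$ be uniform on $\oV^S$ and let $\phi_0(y)$ be the standard basis vector indexed by $y$. Otherwise let $\nu_0$ be the average of $\iota_\sigma(\nu_{S'}\otimes\nu_{S''})$ over all splits, and let $\phi_0$ be the concatenation of the maps $\iota_\sigma(\phi_{S'}\otimes\phi_{S''})$. The splits with $Q=\emptyset$ make $\nu_0$ positive. Choosing a uniform split and calling its two children gives a sampler with law $\widetilde\nu_0$. At level $0$, take $\widetilde\nu_0=\nu_0$.

\paragraph{Step 2: fit.}
Put $v=\phi_0/\nu_0$ and $\rho_W=(\gamma^2+v^\top Wv)^{1/2}$. Find a $(\lambda/2)$-stationary point of the penalized likelihood
\[
 \Phi(W)=\bE_P\log\rho_W-\sum_y\nu_0(y)\rho_W(y)-\frac\lambda2\tr W
 \qquad\text{on }\{W\succeq0:\ \tr W\le4/\lambda\}.
\]
Set $\nu_1=\nu_0\rho_W$ and $\Sigma=\Gram_{\nu_1}(\phi_0)$. Compute an estimate with $\Sigma+2\lambda I\preceq\widehat\Sigma\preceq\Sigma+4\lambda I$. Put
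\[
 \phi_1=\widehat\Sigma^{-1/2}\phi_0,\qquad u=\phi_1/\nu_1 .
\]

\paragraph{Step 3: prune.}
Recall that $\bar u(x)$ is the mean of $u$ over masks of $x$. Find a $1$-stationary point $W_*$ of
\[
 \Psi(W)=\beta^{-1}\bE_{p_S}\log(1+\beta\bar u^\top W\bar u)-\lambda\tr W
 \qquad\text{on }\{0\preceq W\preceq I\}.
\]
Put $w_S=(1+\beta\bar u^\top W_*\bar u)^{-1}$ and $\Gamma=\bE_{p_S}[w_S\bar u\bar u^\top]$. Compute a symmetric $\widehat\Gamma$ within $\lambda$ of $\Gamma$ in operator norm. Let the columns of $U$ be an orthonormal basis for its eigenspaces with eigenvalue at least $3\lambda$. Set $\phi_S=U^\top\phi_1$.

\paragraph{Step 4: normalize.}
Put $\nu_2=\nu_1+\gamma|\phi_S|/\sqrt{d_*}$. Estimate $Z=\bE_{\widetilde\nu_0}[\nu_2/\nu_0]$ by $\widehat Z$ with $|\log(\widehat Z/Z)|\le\xi$, and set $\nu_S=\nu_2/\widehat Z$. The sampler for $S$ repeatedly draws $y\sim\widetilde\nu_0$ and accepts it with probability $\sqrt\lambda\,\nu_2(y)/(4\kappa_0\nu_0(y))$.

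\medskip
The next proposition says that the features represent the masked version of every reweighting of the data on a large set.

\begin{proposition}[Training invariant]\label{prop:invariant}
With probability at least $1-\eta$, training halts within time $\mathsf T$, the samplers run in expected time at most $\mathsf T$, and the following hold for every $S\in\cS$ of level $j$.
\begin{enumerate}
\item[(a)] $d_S\le d_*$, $\ |\phi_S|\le\kappa\nu_S$, and $\Gram_{\nu_S}(\phi_S)\preceq(1+6\gamma)I$.
\item[(b)] $|\log(\widetilde\nu_S/\nu_S)|\le3^j\xi\le\gamma/8$.
\item[(c)] There is a linear map $a_S$ with $|a_S(\mu)|\le\|\mu\|_{p_S}$ for all signed measures $\mu$ on $\supp p_S$. For every $q\in\cG_{K,k}$ there is a set $G\subseteq\supp p$, common to all $S$, with $p(G)\ge1-2\Hel^2(p,q)-6\gamma$, such that
\[
 \|\cE_S\mu-\langle a_S(\mu),\phi_S\rangle\|_{\nu_S}\le\Lambda^{5(j+1)}\sqrt\lambda\,\|\mu\|_{p_S}\le\gamma\|\mu\|_{p_S}
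\]
whenever $\mu$ is supported on $G_S:=\{x_S:x\in G\}$.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:training}. The error grows by a factor $\Lambda^5$ per level, and $\Lambda$ does not depend on the feature dimension. This is what allows $\lambda$ to be chosen before $D$.

\subsection{Proof of Theorem \ref{thm:main}}

Work on the event of Proposition~\ref{prop:invariant} and output $\widehat p=\widetilde\nu_{[L]}$. Fix $q\in\cG_{K,k}$ and its set $G$. Let $\mu=p\ind_G$, $s=p(G)$ and $b=\cE\mu$. Then $\|\mu\|_p^2=s$, $\ 0\le b\le\cE p$, and $\sum_yb(y)=s$. By (a) and (c),
\[
 \|b\|_{\nu_{[L]}}\le(\sqrt{1+6\gamma}+\gamma)\sqrt s\le(1+4\gamma)\sqrt s .
\]
By (b), $\|b\|_{\widehat p}\le(1+5\gamma)\sqrt s$. H\"older's inequality gives
\[
 s=\sum_y\big(\sqrt{b\widehat p}\big)^{2/3}\big(b^2/\widehat p\big)^{1/3}
 \le\Big(\sum_y\sqrt{b\widehat p}\Big)^{2/3}\|b\|_{\widehat p}^{2/3}.
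\]
It follows, trivially so if $s=0$, that
\[
 1-\Hel^2(\cE p,\widehat p)\ge\sum_y\sqrt{b\widehat p}\ge\frac s{1+5\gamma}\ge1-2\Hel^2(p,q)-11\gamma .
\]
Take the infimum over $q$ and use $11\gamma\le\eta$. For HMMs, run the same algorithm with the smaller $D(\tau)$ of Proposition~\ref{prop:spectrum}; Appendix~\ref{app:time} gives its running time. \qed

\section{Discussion}

For HMMs and context-free grammars, the barrier to learning from samples is fragile. Hiding a small random collection of spans reduces the cost of learning everything else to quasi-polynomial. The choice of forward process can therefore change the computational complexity of training.

Several questions remain. First, our time and sample bounds are far from practical, and Theorem~\ref{thm:lower} leaves room for polynomial time when $\eps$ and $\eta$ are both fixed. Second, masks learned from the data might handle arbitrary unknown topologies, which Theorem~\ref{thm:lower}(iii) excludes only for fixed masks. Third, we do not know whether gradient descent on a transformer finds the features that our pruning step constructs. Finally, Theorem~\ref{thm:predictor} concerns sequential unmasking, and we have not bounded the number of parallel steps.

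\appendix

\section{Examples of positional grammars}\label{app:examples}

\paragraph{Context-free grammars.}
Let $z_A(n)$ be the probability that nonterminal $A$ yields a string of length $n$. Use the symbols $(A,[i,j])$ with $z_A(j-i+1)>0$. For $i<j$, expand such a symbol into $(B,[i,t])$ and $(C,[t+1,j])$ with probability
\[
 \bP[A\to BC]\;z_B(t-i+1)\,z_C(j-t)\,/\,z_A(j-i+1).
\]
For $i=j$, emit $x$ with probability $\bP[A\to x]/z_A(1)$. The factors $z$ telescope, leaving the law conditioned on length $L$.

\paragraph{Mixtures of hidden Markov trees.}
In a hidden Markov tree, the states form a Markov process on a rooted tree with vertex set $[L]$, and state $i$ emits token $i$. Order the children of each vertex. A symbol records a component, a vertex $i$, its state, and a number $t\ge0$. Its scope consists of $i$ and the subtrees of its first $t$ children.

For $t=0$ the symbol emits $X_i$. For $t\ge1$ it draws the state of the $t$-th child and splits off that child's subtree. The start symbol draws the component and the root state, and then makes the first split. There are at most $RJ(2L-1)+1$ symbols, and each scope has at most $g\Delta+1$ intervals. In a projective tree, ordering the children outward from $i$ makes every scope an interval.

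\paragraph{Graphical models.}
Root the tree decomposition and attach each token as a leaf to a bag containing it. Duplicate bags to make the tree binary. Keep the token leaves and the branching nodes of the subtree they span, and order the tokens from left to right. Given the values in a bag, the variables below it are independent of the others. Hence the pairs consisting of a kept node and an assignment to its bag serve as symbols. Their scopes are intervals. Together with a start symbol, there are at most $2LJ^{w+1}$ of them.

\section{Proof of Proposition \ref{prop:spectrum}}\label{app:spectrum}

We write $X\sim q$ as a function of independent seeds and show that masking suppresses every interaction among many seeds.

\paragraph{Balanced generation.}
Write $|A|=|\scope(A)|$. An object of \emph{type} $(A)$ is a complete derivation from $A$, and this type has scope $\scope(A)$. An object of type $(A,B)$, with $A\ne B$, is a derivation from $A$ in which one occurrence of $B$ is left unexpanded. This type has scope $\scope(A)\setminus\scope(B)$.

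The weight of an object is the product of the probabilities of its rules and emissions. Discard types of total weight zero, and give each other type the law proportional to weight. There are at most $K^2$ types. Each scope is nonempty and is a union of at most $2k$ intervals.

Consider a type whose scope has size $n$. For type $(A)$ with $n=1$, an object is a token. In all other cases we define a \emph{pivot} rule $C\to\{C_1,C_2\}$.
\begin{itemize}
\item In an object of type $(A)$, exactly one rule satisfies $|C|>n/2\ge\max(|C_1|,|C_2|)$. Removing it leaves objects of types $(A,C)$, $(C_1)$ and $(C_2)$, each of size at most $n/2$.
\item In an object of type $(A,B)$, exactly one rule has both $C$ and $C_1$ on the path from $A$ to $B$ and satisfies $|A|-|C|\le n/2<|A|-|C_1|$. Removing it leaves types $(A,C)$ and $(C_1,B)$, of size at most $n/2$, and $(C_2)$, of size at most $n$.
\end{itemize}
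Empty parts $(A,A)$ and $(B,B)$ are omitted. The scopes of the parts partition the original scope.

For a given type, the inequalities defining the pivot involve only its three symbols. So the objects with a given pivot correspond bijectively to tuples of objects of the resulting types, and weights multiply. Given the pivot, the parts are therefore independent and follow their own laws.

We can thus generate $X$ by drawing a pivot and recursing. Sizes halve at least every two steps, so a run has at most $2h+2\le4h$ generations. Types in one generation have disjoint scopes. No type occurs twice in a run, because a descendant either has a smaller scope or has lost the unexpanded symbol.

Attach to each type $t$ an independent seed $Z_t$ that specifies its pivot or token. It takes at most $K^3V$ values. The token $X_i$ is determined by the seeds of the types whose scope contains $i$.

\paragraph{Orthogonal decomposition.}
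We use the Efron--Stein decomposition \citep[Section 8.3]{odonnell}. Every function $f$ of the seeds is an orthogonal sum $f=\sum_Tf_T$ over sets of types, with $f_T$ linear in $f$, and
\[
 \bE[f\mid(Z_t)_{t\in\mathcal A}]=\sum_{T\subseteq\mathcal A}f_T\qquad\text{for every set $\mathcal A$ of types}.
\]
Let $f$ be a function of $X$. It is a linear combination of indicators of runs, and each indicator depends only on the seeds its run visits. Hence $f_T=0$ unless a single run visits all of $T$.

For a fixed $M$, the tokens outside $M$ are determined by the seeds whose scope is not contained in $M$. Averaging over $M$ gives
\begin{equation}\label{eq:es}
 \bE_M\big\|\bE[f\mid X_{[L]\setminus M}]\big\|_2^2
 \le\sum_T\|f_T\|_2^2\;\bP[\text{no $t\in T$ has its scope inside $M$}].
\end{equation}

\paragraph{Large sets of seeds rarely survive.}
Let $T$ be visited by one run, with $|T|>d$. Some generation contains at least $d/(4h)$ members of $T$. Write each of their scopes as a disjoint union of at most $2k$ intervals.

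Cover an interval of length in $(2^{j-1},2^j]$ by the one or two blocks of length $2^j$ that meet it. A block of length $2^j$ meets at most three disjoint intervals longer than $2^{j-1}$. So each scope uses at most $4k$ blocks and shares a block with at most $8k$ other scopes.

A greedy choice yields at least $d/(36kh)$ scopes, no two of which use a common block. Independently for these scopes, all the covering blocks are selected with probability at least $\delta^{4k}$. The probability in \eqref{eq:es} is thus at most $\exp(-\delta^{4k}d/(36kh))$.

Take $d=\lceil36kh\delta^{-4k}\log(L^{12k}/\tau)\rceil$. Let $\mathcal L$ be the span of the functions of at most $d$ seeds. Its dimension is at most $(K^5V+1)^d\le D(\tau)$. For $f\perp\mathcal L$, the left side of \eqref{eq:es} is at most $\tau L^{-12k}\|f\|_2^2$.

\paragraph{Restriction to $S$.}
The mask of $\cE_S$ has the law of $M\cap S$ conditioned on selecting no block that meets both $S$ and its complement. Each such block contains a boundary of $S$, so there are at most $12kh^2$ of them. Since $(1-\delta)^h\ge1/2$, the conditioning event has probability at least $L^{-12k}$.

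Let $Y$ be the output of $\cE_S$ on $X_S$. Conditioning on fewer tokens does not increase the norm. Therefore $\|\bE[f\mid Y]\|_2^2\le\tau\|f\|_2^2$ for every function $f$ of $X$ with $f\perp\mathcal L$.

The functions $g$ for which $f=\bar g(X_S)$ is orthogonal to $\mathcal L$ form a subspace of codimension at most $D(\tau)$. For such $g$,
\[
 \|f\|_2^2=\bE[f\,g(Y)]\le\|\bE[f\mid Y]\|_2\,\|g(Y)\|_2\le\sqrt\tau\,\|f\|_2\,\|g(Y)\|_2 .
\]
This proves the general bound.

\paragraph{Hidden Markov models.}
Let a type be a block together with the hidden states at its first and last positions. Its seed draws the states at the two middle positions, or the token if the block is a singleton. The root is a single type whose seed also draws its two end states. There are at most $2LJ^2$ seeds, each with at most $J^4V$ values.

The types in a run have distinct blocks as scopes. The probability in \eqref{eq:es} is then at most $(1-\delta)^{|T|}$, and $d=\lceil\delta^{-1}\log(L^{12}/\tau)\rceil$ suffices with $k=1$. \qed

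\section{Proof of Proposition \ref{prop:good}}\label{app:good}

Let $\cT$ consist of the sets in $\cS$ and the unions $S'\cup S''$ over all their splits. Then $|\cT|\le2mN$. For $S\in\cS$, put
\[
 \mathcal Y_S=\{y:\ \cE_Sq_S(y)>(\Lambda/\theta)\,\cE_Sp_S(y)\}.
\]
Let $G^0$ be the set of $x\in\supp p$ that satisfy four conditions.
\begin{enumerate}
\item[(1)] $q(x_T)\le\Lambda p(x_T)$ for all $T\in\cT$.
\item[(2)] For all $S\in\cS$, the output of $\cE_S$ on $x_S$ lies in $\mathcal Y_S$ with probability at most $\theta$.
\item[(3)] $p(x_T)\le\Lambda q(x_T)$ for all $T\in\cT$.
\item[(4)] Every $S\in\cS$ with $|S|\ge2$ has a cut all of whose splits satisfy $q(x_{S'\cup S''})\le\Lambda^2q(x_{S'})q(x_{S''})$.
\end{enumerate}
Conditions (3), (4) and (1), applied in that order, give part (i).

\paragraph{The mass of $G^0$.}
For each $T$, condition (1) fails with $p$-probability at most $1/\Lambda$. Since $\cE_Sp_S(\mathcal Y_S)\le\theta/\Lambda$, Markov's inequality gives the same bound for (2) and each $S$. So (1) or (2) fails with $p$-probability at most $3mN/\Lambda\le\gamma^2$.

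For each $T$, condition (3) fails with $q$-probability at most $1/\Lambda$. To treat (4), draw a derivation from the grammar of $q$, and let $O_A$ be the event that it uses symbol $A$. For every $T$,
\[
 q\big(O_A\text{ occurs and }q(O_A\mid X_T)<1/\Lambda\big)\le1/\Lambda .
\]
Outside an event of probability $K(|\cT|+1)/\Lambda$, every symbol used therefore satisfies $q(O_A\mid X_T)\ge1/\Lambda$ for all $T\in\cT\cup\{\emptyset\}$.

Given $S$, descend from the start symbol, always to a child whose scope contains the most points of $S$. Stop at the first symbol $A$ with $|S\cap\scope(A)|\le2|S|/3$. Then $I=S\cap\scope(A)$ is a cut. Given $O_A$, the tokens inside and outside $\scope(A)$ are independent. For every split $(I,Q)$ we obtain
\[
 q(x_{S'\cup S''})\le\Lambda\,q(O_A,x_{S'\cup S''})
 =\Lambda\frac{q(O_A,x_{S'})\,q(O_A,x_{S''})}{q(O_A)}\le\Lambda^2q(x_{S'})q(x_{S''}).
\]
So (3) or (4) fails with $q$-probability at most $6KmN/\Lambda=\gamma^2$.

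The complement of $G^0$ is thus covered by a set of $p$-mass at most $\gamma^2$ and a set of $q$-mass at most $\gamma^2$. Cauchy--Schwarz on these two sets and on $G^0$ gives $1-\Hel^2(p,q)\le\sqrt{p(G^0)}+2\gamma$. Hence
\[
 p(G^0)\ge(1-\Hel^2(p,q))^2-4\gamma\ge1-2\Hel^2(p,q)-4\gamma .
\]

\paragraph{Part (ii).}
Write $g=g_1+g_2$ with $g_2=g\ind_{\mathcal Y_S}$, and let $P=\cE_Sp_S$. Require $g_1$ to lie in the subspace of Proposition~\ref{prop:spectrum} for $\tau=\theta^2/\Lambda^2$. This imposes at most $D$ linear conditions on $g$. By (3) and the definition of $\mathcal Y_S$,
\[
 \bE_p[\ind_{G^0}\bar g_1^2]\le\Lambda\bE_{q_S}[\bar g_1^2]\le\Lambda\tau\,\bE_{\cE_Sq_S}[g_1^2]\le\theta\,\bE_P[g^2].
\]
By (2) and Cauchy--Schwarz, $\bar g_2(x_S)^2\le\theta\,\bE[g(Y)^2\mid X_S=x_S]$ for $x\in G^0$. So $\bE_p[\ind_{G^0}\bar g_2^2]\le\theta\,\bE_P[g^2]$ as well. Finally, $\bar g^2\le2\bar g_1^2+2\bar g_2^2$. \qed

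\section{Analysis of training}\label{app:training}

This appendix proves Proposition~\ref{prop:invariant}. Until Appendix~\ref{app:time}, assume that all estimates and stationary points have the requested accuracy.

We prove (a) and (b) by induction on the level, so suppose they hold for the children of $S$. Then
\[
 |v|\le\kappa_0,\qquad |\log(\widetilde\nu_0/\nu_0)|\le(3^j-1)\xi,\qquad \sum_y\nu_0(y)\le2 .
\]
The first bound follows from $|\phi_0|\le\sum_\sigma\iota_\sigma(|\phi_{S'}|\otimes|\phi_{S''}|)\le m\kappa^2\nu_0$. All three also hold at level $0$.

\subsection{The fitting step}

Define the linear map
\[
 b(\mu)=\sum_yu(y)\,\cE_S\mu(y)=\sum_x\mu(x)\,\bar u(x).
\]

\begin{lemma}\label{lem:fit}
After Step 2,
\[
 \sum_y\nu_1(y)\le1+3\gamma,\qquad \Gram_{\nu_1}(\phi_1)\preceq I,\qquad \bE_{p_S}[\bar u\bar u^\top]\preceq\bE_P[uu^\top]\preceq I .
\]
In particular, $|b(\mu)|\le\|\mu\|_{p_S}$. Moreover, if $\cE_S\mu=\langle c,\phi_0\rangle+r$, then
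\[
 \|\cE_S\mu-\langle b(\mu),\phi_1\rangle\|_{\nu_1}\le2\gamma^{-1/2}\|r\|_{\nu_0}+3\sqrt\lambda\,|c| .
\]
\end{lemma}

\begin{proof}
Write $\rho=\rho_W$. The gradient is
\[
 2\nabla\Phi(W)=\bE_P[vv^\top/\rho^2]-\Sigma-\lambda I,\qquad\text{where }\Sigma=\sum_y\nu_0\,vv^\top/\rho .
\]
Test stationarity at $W'=0$ and use $v^\top Wv=\rho^2-\gamma^2$:
\[
 \sum_y\nu_0\,(\rho-\gamma^2/\rho)+\lambda\tr W\le\bE_P[1-\gamma^2/\rho^2]+\lambda .
\]
Since $\rho\ge\gamma\ge\lambda$ and $\sum_y\nu_0\le2$, this gives $\sum_y\nu_1+\lambda\tr W\le1+3\gamma$.

Thus $\tr W\le2/\lambda$, and $W'=W+zz^\top$ is feasible for every unit vector $z$. Testing these points gives
\[
 \bE_P[vv^\top/\rho^2]\preceq\Sigma+2\lambda I\preceq\widehat\Sigma .
\]
As $u=\widehat\Sigma^{-1/2}v/\rho$, we get $\bE_P[uu^\top]\preceq I$. The Gram bound follows from $\Sigma\preceq\widehat\Sigma$. The bound for $\bar u$ is Jensen's inequality, and the bound for $b(\mu)$ is Cauchy--Schwarz.

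For the last claim, note that $\langle c,\phi_0\rangle=\langle\widehat\Sigma^{1/2}c,\phi_1\rangle$ and
\[
 b(\mu)-\widehat\Sigma^{1/2}c=\sum_yu(y)r(y)-\widehat\Sigma^{-1/2}(\widehat\Sigma-\Sigma)c .
\]
The first term has norm at most $\|r\|_{\nu_1}$, because $\sum_y\nu_1uu^\top\preceq I$. The second has norm at most $4\lambda|c|/\sqrt{2\lambda}\le3\sqrt\lambda|c|$. By the Gram bound, the error is at most $2\|r\|_{\nu_1}+3\sqrt\lambda|c|$. Finally, $\nu_1\ge\gamma\nu_0$.
\end{proof}

\subsection{The pruning step}

\begin{lemma}\label{lem:prune}
After Step 3, the following hold.
\begin{enumerate}
\item[(i)] $d_S\le d_*$.
\item[(ii)] If $\mu$ is supported on $\{w_S\ge1/2\}\cap\supp p_S$, then $|(I-UU^\top)b(\mu)|\le3\sqrt\lambda\,\|\mu\|_{p_S}$.
\item[(iii)] For every set $G^0$ given by Proposition~\ref{prop:good}, $\ p\{x\in G^0:w_S(x_S)<1/2\}\le2\gamma/N$.
\end{enumerate}
\end{lemma}

\begin{proof}
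We have $\nabla\Psi(W_*)=\Gamma-\lambda I$ and $\langle\Gamma,W_*\rangle=\beta^{-1}\bE[1-w_S]\le1/\beta$. Stationarity therefore gives
\begin{equation}\label{eq:prune}
 \langle\Gamma-\lambda I,W'\rangle+\lambda\tr W_*\le2/\beta\qquad\text{whenever }0\preceq W'\preceq I .
\end{equation}
Taking $W'=0$ shows $\tr W_*\le d_*$. For $W'=UU^\top$, the first term is at least $\lambda d_S$. This proves (i).

Let $z$ be a unit vector orthogonal to the columns of $U$. Then $z^\top\Gamma z\le4\lambda$. For $\mu$ as in (ii),
\[
 \langle z,b(\mu)\rangle^2\le\|\mu\|_{p_S}^2\,\bE_{p_S}\big[\ind\{w_S\ge\tfrac12\}\langle z,\bar u\rangle^2\big]\le8\lambda\|\mu\|_{p_S}^2 .
\]
This proves (ii).

Let $\Gamma^0=\bE_p[\ind_{G^0}\bar u\bar u^\top]$, so $\Gamma^0\preceq I$. Apply Proposition~\ref{prop:good}(ii) to the functions $g=\langle z,u\rangle$, which satisfy $\bE_P[g^2]\le|z|^2$. It shows that $\Gamma^0$ has at most $D$ eigenvalues above $4\theta$. Hence $\langle\Gamma^0,W_*\rangle\le D+4\theta d_*$.

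The event $w_S<1/2$ is the event $\beta\bar u^\top W_*\bar u>1$. By Markov's inequality, its intersection with $G^0$ has mass at most $\beta D+8\theta/\lambda=2\gamma/N$.
\end{proof}

\subsection{Normalization: parts (a) and (b)}

Since $\Gram_{\nu_1}(\phi_S)\preceq I$, Cauchy--Schwarz gives $\sum_y|\phi_S(y)|\le\sqrt{2d_*}$. So $\sum_y\nu_2(y)\le1+5\gamma$. Also,
\[
 \gamma\le\frac{\nu_2}{\nu_0}\le\gamma+\frac{2\kappa_0}{\sqrt\lambda}+\frac{\kappa_0}{\sqrt\lambda}\le\frac{4\kappa_0}{\sqrt\lambda}.
\]
The rejection step is therefore valid and makes at most $4\kappa_0/(\gamma\sqrt\lambda)$ proposals in expectation. Its output satisfies $\widetilde\nu_S/\nu_S=(\widetilde\nu_0/\nu_0)(\widehat Z/Z)$, which proves (b).

Next, $\widehat Z\le e^{\gamma/8}(1+5\gamma)\le1+6\gamma\le2$. Hence
\begin{equation}\label{eq:dominate}
 \nu_S\ge\frac{\nu_1}{1+6\gamma},\qquad \nu_S\ge\frac{\gamma|\phi_S|}{2\sqrt{d_*}} .
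\end{equation}
Together with Lemmas~\ref{lem:fit} and~\ref{lem:prune}(i), this proves (a).

\subsection{Merging: part (c)}

Set $a_S=U^\top b$. Its norm bound follows from Lemma~\ref{lem:fit}. Given $q$, let
\[
 G=\{x\in G^0:\ w_S(x_S)\ge1/2\text{ for all }S\in\cS\}.
\]
By Lemma~\ref{lem:prune}(iii), $p(G)\ge p(G^0)-2\gamma$, as required.

We prove the error bound by induction on $j$. Put $e=\Lambda^{5j}\sqrt\lambda\le1$, and let $\mu$ be supported on $G_S$ with $\|\mu\|_{p_S}=1$. We first show that
\begin{equation}\label{eq:merge}
 \cE_S\mu=\langle c,\phi_0\rangle+r\qquad\text{with }|c|\le\Lambda^4\text{ and }\|r\|_{\nu_0}\le\Lambda^4e .
\end{equation}
At level $0$, take $c=\cE_S\mu$ and $r=0$. Then $|c|\le\|\mu\|_1\le1$.

Now let $j\ge1$. Assign to each point of $G_S$ a cut given by Proposition~\ref{prop:good}(i). Let $\mu^I$ be the restriction of $\mu$ to the points assigned to $I$. For $\sigma=(I,Q)$, let $\mu^\sigma$ be the marginal of $\mu^I$ on $S'\cup S''$. It is supported on $G_{S'}\times G_{S''}$, and
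\[
 \|\mu^\sigma\|_{p_{S'}\otimes p_{S''}}\le\Lambda^{5/2}\|\mu^\sigma\|_{p_{S'\cup S''}}\le\Lambda^{5/2}.
\]

View $\cE_{S'}$ and $F_{S'}:=\langle a_{S'}(\cdot),\phi_{S'}\rangle$ as operators between Hilbert spaces. Their domain is the signed measures on $G_{S'}$ with norm $\|\cdot\|_{p_{S'}}$, and their target has norm $\|\cdot\|_{\nu_{S'}}$. By (a) and the induction hypothesis,
\[
 \|F_{S'}\|\le2,\qquad\|\cE_{S'}-F_{S'}\|\le e,\qquad\|\cE_{S'}\|\le3 .
\]
The same holds for $S''$. Operator norms multiply under tensor products of Hilbert spaces, so
\[
 \|\cE_{S'}\otimes\cE_{S''}-F_{S'}\otimes F_{S''}\|\le5e .
\]

Let $c$ have blocks $c_\sigma=\omega_\sigma(a_{S'}\otimes a_{S''})\mu^\sigma$. Then $|c|\le\sqrt m\,\Lambda^{5/2}$. Applying \eqref{eq:split} to each $\mu^I$ gives
\[
 r=\sum_\sigma\omega_\sigma\,\iota_\sigma(\cE_{S'}\otimes\cE_{S''}-F_{S'}\otimes F_{S''})\mu^\sigma .
\]
Since $\nu_0\ge\iota_\sigma(\nu_{S'}\otimes\nu_{S''})/m$ for each $\sigma$, we get $\|r\|_{\nu_0}\le5m^{3/2}\Lambda^{5/2}e$. As $\Lambda\ge6m$, this proves \eqref{eq:merge}.

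Finally, $\langle a_S(\mu),\phi_S\rangle=\langle UU^\top b(\mu),\phi_1\rangle$. Lemma~\ref{lem:fit}, Lemma~\ref{lem:prune}(ii) and \eqref{eq:dominate} give
\[
 \|\cE_S\mu-\langle a_S(\mu),\phi_S\rangle\|_{\nu_S}
 \le\sqrt2\big(2\gamma^{-1/2}\Lambda^4e+3\Lambda^4\sqrt\lambda+3\sqrt\lambda\big)
 \le12\gamma^{-1/2}\Lambda^4e\le\Lambda^5e .
\]
Because $j\le2h$, the right side is at most $\Lambda^{10h+5}\sqrt\lambda=\gamma$. This proves (c).

\subsection{Optimization, estimation and running time}\label{app:time}

We use the Frank--Wolfe method, whose non-convex analysis is due to \citet{lacoste}. We include a version with inexact gradients.

\begin{lemma}\label{lem:fw}
Let $\zeta\le1\le H$. Suppose that a compact convex set $\mathcal W$ has diameter at most $H$, and that $|F|\le H$ and $\nabla F$ is $H$-Lipschitz on it. A $\zeta$-stationary point can be found with $O(H^4/\zeta^2)$ linear maximizations over $\mathcal W$ and as many gradient estimates of accuracy $\zeta/(4H)$.
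\end{lemma}

\begin{proof}
At the current $W$, maximize $\langle\widehat\nabla F(W),W'-W\rangle$ over $W'\in\mathcal W$. If the maximum is at most $3\zeta/4$, then $W$ is $\zeta$-stationary. Otherwise the true directional derivative is at least $\zeta/2$. Moving a fraction $\zeta/(2H^3)$ of the way to $W'$ increases $F$ by at least $\zeta^2/(8H^3)$. This can happen at most $16H^4/\zeta^2$ times.
\end{proof}

\paragraph{Optimization.}
The quantities $m,N,V,d_*,1/\gamma,1/\lambda,1/\beta$ are at most $\kappa_0$, and $\phi_0$ has dimension at most $\kappa_0^2$. Also $|v|\le\kappa_0$, $\ \rho_W\ge\gamma$, and $|u|\le\kappa_0/(\gamma\sqrt\lambda)$. So Lemma~\ref{lem:fw} applies to $\Phi$ and $\Psi$ with $H=\kappa_0^{O(1)}$. Linear maximization over either feasible set takes one eigendecomposition.

\paragraph{Estimation.}
It follows that there is $\mathsf B=\kappa_0^{O(1)}$ with the following property. Over all $S$, Steps 2 and 3 need at most $\mathsf B$ scalar estimates of accuracy $1/\mathsf B$. Each is the integral of a function bounded by $\mathsf B$ against $p_S$, $P$ or $\nu_0$.

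Set $\xi=9^{-h}\gamma/(8\mathsf B^2)$. Then $\|\widetilde\nu_0-\nu_0\|_1\le1/(4\mathsf B^2)$, so sampling from $\widetilde\nu_0$ introduces a bias of at most $1/(4\mathsf B)$. In Step 3, we compute $\bar u(x)$ by averaging over fresh masks of $x$. The integrand there is $\kappa_0^{O(1)}$-Lipschitz in $\bar u(x)$. The constant $Z\ge\gamma$ is a mean under $\widetilde\nu_0$ itself, so its estimate has no bias.

Use fresh samples for each estimate. By Hoeffding's inequality and a union bound, $(\mathsf B/\xi)^{O(1)}$ samples per estimate make all of them accurate with probability at least $1-\eta/2$. This event does not depend on $q$.

\paragraph{Running time.}
One bottom-up pass through $\cS$ evaluates $\nu_S(y)$ and $\phi_S(y)$ in time $\kappa_0^{O(1)}$. A sampler makes $\kappa_0^{O(1)}$ calls to its children in expectation, and the recursion has depth at most $2h$. So each sampler has expected cost $\kappa_0^{O(h)}$.

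The expected cost of training, up to the first inaccurate estimate if there is one, is also $\kappa_0^{O(h)}$. By Markov's inequality, the cost exceeds $2/\eta$ times this bound with probability at most $\eta/2$.

Finally,
\[
 \log\Lambda=O_k(\ell^2),\qquad\log(1/\theta)=O_k(\ell^3),\qquad\log\kappa_0=O_k(\ell^3+\log D).
\]
In general $\log D=O_k(\ell^{4k+5}\eps^{-4k})$, so the time is at most $\mathsf T$. For HMMs $\log D=O(\ell^5/\eps)$, and the time is $\exp(O(\ell^6/\eps))$. This completes the proof of Proposition~\ref{prop:invariant}. \qed

\section{Proof of Theorem \ref{thm:predictor}}\label{app:predictor}

Run the algorithm with $\eta^2/(20L^2)$ in place of $\eta$. This changes $\ell$ by a constant factor and ensures $15L\sqrt\gamma\le\eta$. Drop the subscript $[L]$.

\paragraph{A multilinear estimate.}
Apply Proposition~\ref{prop:invariant} with $q=p$, and let $\mu=p\ind_G$. Then $\|p-\mu\|_1=\|p-\mu\|_p^2\le6\gamma$. Estimate $a(p)=U^\top\bE_P[u]$ to accuracy $\gamma$ by $\widehat a$, with failure probability at most $\eta/2$. Put $f=\langle\widehat a,\phi\rangle$. Since $\nu$ has mass at most $2$,
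\begin{align*}
 \|f-\cE p\|_1&\le\|p-\mu\|_1+\sqrt2\,\|\cE\mu-\langle a(\mu),\phi\rangle\|_\nu+2\,|a(\mu)-\widehat a|\\
 &\le6\gamma+\sqrt2\gamma+2(\sqrt{6\gamma}+\gamma)\le15\sqrt\gamma\le\eta/L .
\end{align*}
Each $\phi_S$ is a linear image of tensor products of features on disjoint sets. The sum of $f$ over any product subset of $\oV^L$ can therefore be computed in one bottom-up pass.

\paragraph{The predictor.}
Let $z$ be a partial assignment to positions outside $M$. Let $f_M(z)$ be the sum of $f(y)$ over the $y$ that are masked exactly on $M$ and agree with $z$. At position $i$, predict token $x_i$ with probability proportional to $\max\{f_M(z,x_i),0\}$. If all these numbers vanish, predict uniformly.

\paragraph{The sampling error.}
Let $\pi(M)>0$ be the probability of the mask $M$. Let $\Delta_M$ be the $\ell_1$ distance between $f$ and $\cE p$ on the sequences masked exactly on $M$.

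Nonnegative vectors $s,s'$ satisfy
\[
 \|s\|_1\,\TV\big(s/\|s\|_1,\,s'/\|s'\|_1\big)\le\|s-s'\|_1 .
\]
This stays true for $s'=0$ with any distribution in place of $s'/\|s'\|_1$. Hence the predictor's total variation error $\mathrm{err}(z,i)$ satisfies
\begin{equation}\label{eq:pred}
 \pi(M)\,p(z)\,\mathrm{err}(z,i)\le\sum_{x_i}\big|f_M(z,x_i)-\pi(M)\,p(z,x_i)\big| .
\end{equation}

Fix $M$ and the rule's internal randomness. The rule is then a decision tree on the positions outside $M$. Running this tree with exact conditionals generates $p_{[L]\setminus M}$. Couple this run to the learned one, step by step.

The nodes at a given depth of the tree are disjoint partial assignments. Summing \eqref{eq:pred} over them shows that the first disagreement occurs at that depth with probability at most $\Delta_M/\pi(M)$. Summing over depths and averaging over $M$ bounds the total error by $L\sum_M\Delta_M\le\eta$. \qed

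\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

Take disjoint nonempty groups $B_1,\dots,B_r\subseteq[L]$. For nonempty $T\subseteq[r]$, draw $z\in\{\pm1\}^r$ with probability $2^{-r}(1+\frac12\prod_{j\in T}z_j)$. Write $z_j$ at every position of $B_j$, and $+1$ at the remaining positions. Call this law $p_T$, and let $p_0$ be the law obtained from uniform $z$.

A hidden chain that visits the groups in turn generates $p_T$. Its four states hold the current bit and the running parity, and it biases the last bit in $T$. If the groups are consecutive intervals, $p_T$ is an HMM in the given order.

\paragraph{A common bound.}
Let $\mathcal F$ be a family of nonempty sets $T$. Suppose that for each of them, with probability $s_T\ge s>8\eta$, no group indexed by $T$ is entirely masked. We claim that
\begin{equation}\label{eq:sq}
 n/t^2\ge|\mathcal F|/2-1 .
\end{equation}
Let $\psi_T(y)$ be the product of the bits read from the groups in $T$, or zero if one of them is entirely masked. Its mean under the masked version of $p_{T'}$ is $s_T/2$ if $T'=T$ and zero otherwise. So the masked laws are pairwise at total variation distance at least $s/4>2\eta$. Any one output is thus accurate for at most one $T$.

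Let the oracle answer a query $g$ with $\bE_{p_0}g$ whenever this is within tolerance. The difference $\bE_{p_T}g-\bE_{p_0}g$ is half the Fourier coefficient at $T$ of $g$, viewed as a function of $z$. By Parseval's identity, the answer is valid for all but at most $1/t^2$ sets $T$. For each fixed choice of its random bits, the algorithm therefore succeeds on at most $n/t^2+1$ targets. Averaging proves \eqref{eq:sq}.

\paragraph{Part (i).}
Use singleton groups and all $T$ of size $d$. These positions meet at most $d(h+1)$ blocks, so $s_T\ge(1-\eps)^d\ge e^{-2\eps d}\ge9\eta$. Moreover, $|\mathcal F|=\binom Ld\ge L^{d/2}$.

\paragraph{Part (ii).}
Use $r=\lfloor L/(h+1)\rfloor$ consecutive groups of length $h+1$, and all nonempty $T$. Some group is entirely masked with probability at most $r2^{-h-1}\le1/2$. So we may take $s=1/2$, and $|\mathcal F|=2^r-1$.

\paragraph{Part (iii).}
Choose $r=\lfloor L/(h+2)\rfloor$ disjoint groups of size $h+2$ uniformly at random. With probability at least $1/2$ we have $|M|\le L/2$. Given such an $M$, some group lies inside it with probability at most $r2^{-h-2}\le1/4$. Hence some fixed choice of groups allows $s=3/8>8/25$. Apply \eqref{eq:sq} to all nonempty $T$. \qed

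\end{document}
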